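# Least-squares orthogonalization with more vectors than dimensions: the exact gap of the semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the orthogonal vectors that are closest in the least-squares (LS) sense to $N$ given vectors in a Hilbert space. Eldar showed that a semidefinite programming (SDP) relaxation solves this problem exactly when the space has dimension at least $N$. We determine the worst-case accuracy of the relaxation without this assumption. If the vectors lie in a subspace of dimension at most $M$, where $M\ge3$, then the minimal LS error is at most
$$C_M=1+\frac{M-1}{(1+\sqrt{M+1})^2}<2$$
times the SDP lower bound, whatever the number and norms of the vectors. The constant is optimal for every $M\ge3$, and for $M\ge 4$ the regular simplex is essentially the only extremal set. Given an optimal SDP solution, vectors meeting the bound can be computed deterministically with polynomially many exact operations and one singular value decomposition.

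We also show that, for a large $M$-dimensional span in a space of dimension $\alpha M$ with $\alpha\ge2$ a fixed integer, the worst relative gap is of order $\alpha^{-2}$. In quantum detection in dimension $M\ge3$, restricting to projective measurements multiplies the minimal error probability by at most $C_M$, and this too is optimal.

*AMS classification:* 65F25; 15A45; 90C22; 81P15

*Keywords:* Orthogonalization; Least-squares; Semidefinite relaxation; Volume sampling; Quantum detection

## 1. Introduction

Let $\{s_k,1\le k\le N\}$ be vectors in a Hilbert space $\mathcal H$. The *least-squares (LS) orthogonalization problem*, introduced in [6], asks for vectors $h_k\in\mathcal H$ that minimize
$$E=\sum_{k=1}^N\|s_k-h_k\|^2 \tag{1}$$
subject to
$$\langle h_k,h_l\rangle=0,\qquad k\ne l. \tag{2}$$
The norms of the $h_k$ are free, and some of them may vanish.

Eldar [7, Theorem 1] proved that this non-convex problem is solved exactly by a semidefinite programming (SDP) relaxation. The last step of the construction lifts a tight frame to $N$ orthonormal vectors, and so tacitly requires $\dim\mathcal H\ge N$. If there are more vectors than dimensions, then we must also decide which $h_k$ to set to zero. As we will see, the relaxation can then be inexact, and the problem is NP-hard. The question is how far the minimal error can be from the value given by the SDP.

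Most related estimates concern the captured energy $\sum_k\|s_k\|^2-E$. Tomczak-Jaegermann's theorem on computing 2-summing norms with few vectors [15,16] implies that the optimal captured energy is at least half of its relaxed value. Kotowski and Oszmaniec [11] obtain a constant-factor bound of the same type for the success probability in quantum detection. Such bounds, whatever their constant, do not control the relative error when $E$ is small compared with the energy. The closest result we know for that regime is de la Salle's theorem [2] that an almost orthogonal quantum measurement is close to an orthogonal one. For complex scalars it yields a factor of 10 for the error, as explained in Section 7.2.

In this paper we find the best factor. For vectors in a subspace of dimension at most $M$, with $M\ge3$, it is
$$C_M=1+c_M,\qquad c_M=\frac{M-1}{(1+\sqrt{M+1})^2}. \tag{3}$$
Thus $C_3=11/9$, $C_8=23/16$, and $C_M$ increases to 2.

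Like de la Salle, we select part of a tight frame and apply a polar decomposition. We make the selection by volume sampling [5], for which inverse moment formulas are known [1,3]. The main new ingredient is a choice of sampling weights, built from the dual SDP solution, under which the two moments that we need are both bounded sharply in terms of the relaxed error.

Section 2 states the problem and Section 3 describes the relaxation. The main result, Theorem 1, is derived in Section 4. Section 5 treats computation and Section 6 gives an example. In Section 7 we consider spaces larger than the span of the vectors, and the detection of mixed quantum states.

## 2. Least-squares orthogonalization

The space $\mathcal H$ may be real or complex, and we write $\langle x,y\rangle=x^*y$. For self-adjoint operators, $A\ge B$ means that $A-B$ is positive semidefinite (PSD). The principal submatrix of $X$ with index set $O$ is $X_O$, the sum of the $r\times r$ principal minors of $X$ is $e_r(X)$, and $\mathbb E$ denotes expectation.

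Let $\mathcal U$ be the span of the $s_k$, and let $M$ be an integer with $d=\dim\mathcal U\le M$. We assume that $d\ge1$. Operators on $\mathcal U$ are extended by zero to $\mathcal H$ when necessary. We denote the minimum of (1) subject to (2) by $\widehat E$.

If $h_k$ is a multiple of a unit vector $y_k$, then
$$\|s_k-h_k\|^2\ge\|s_k\|^2-|\langle y_k,s_k\rangle|^2,$$
with equality for $h_k=\langle y_k,s_k\rangle y_k$. Therefore
$$\widehat E=\sum_{k=1}^N\|s_k\|^2-\max\sum_{k\in\mathcal I}|\langle y_k,s_k\rangle|^2, \tag{4}$$
where the maximum is over index sets $\mathcal I$ and orthonormal families $\{y_k,k\in\mathcal I\}$ in $\mathcal H$. The dimension enters through the restriction $|\mathcal I|\le\dim\mathcal H$.

## 3. Semidefinite relaxation

### 3.1. Optimality conditions

With $\Sigma_k=s_ks_k^*$, the relaxation of [7] is
$$J=\max\Big\{\sum_k\operatorname{Tr}(\Sigma_k\Pi_k):\ \Pi_k\ge0,\ \sum_k\Pi_k=I\Big\}, \tag{5}$$
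where the operators act on $\mathcal U$.

We use the following known facts [9,17,8,7]. For any PSD operators $\Sigma_k$ whose ranges span $\mathcal U$, there are an optimal solution $\{\Pi_k\}$ of (5) and a positive definite dual solution $\Delta$ on $\mathcal U$ such that
$$\Delta\ge\Sigma_k,\qquad(\Delta-\Sigma_k)\Pi_k=0,\qquad\operatorname{Tr}\Delta=J. \tag{6}$$
If $\Sigma_k=s_ks_k^*$, then $\Pi_k=q_kq_k^*$ for some vectors $q_k$. These form a normalized tight frame, that is, $\sum_kq_kq_k^*=I$.

We define the *relaxed error* by
$$E_{\rm R}=\sum_k\|s_k\|^2-J.$$
For orthonormal $y_k$ we have $\sum_k|\langle y_k,s_k\rangle|^2\le\sum_k y_k^*\Delta y_k\le J$. Hence $E_{\rm R}\le\widehat E$.

### 3.2. A lower bound on the relaxed error

Number the vectors so that $q_k\ne0$ exactly for $k\le K$. For these indices put
$$p_k=\|q_k\|^2\in(0,1],\qquad u_k=q_k/\|q_k\|,\qquad w_k=u_k^*\Delta u_k\in(0,J].$$
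The frame identity gives
$$\sum_kp_k=d,\qquad\sum_kp_kw_k=J. \tag{7}$$
Choose the sign or phase of $q_k$ so that $b_k=\langle s_k,q_k\rangle\ge0$. By (6),
$$\Delta q_k=b_ks_k,\qquad b_k^2=q_k^*\Delta q_k=p_kw_k,\qquad w_k=|\langle s_k,u_k\rangle|^2\le\|s_k\|^2. \tag{8}$$
It follows that
$$D:=\sum_{k=1}^K(1-p_k)w_k\le E_{\rm R}. \tag{9}$$
Equality holds exactly when $s_k=0$ for $k>K$ and $s_k$ is parallel to $u_k$ for $k\le K$.

### 3.3. Orthogonal vectors from part of the frame

**Lemma 1.** *Let $a_1,\dots,a_K\ge0$, with at most $\dim\mathcal H$ of them nonzero, and let $A=\sum_ka_kq_kq_k^*$. Then there are orthogonal vectors $h_k\in\mathcal H$, vanishing unless $k\le K$ and $a_k>0$, with error*
$$E=E_{\rm R}+\operatorname{Tr}\big(\Delta(I-A^{1/2})^2\big).$$
*If the vectors $q_k$ with $a_k>0$ are linearly independent, then the $h_k$ lie in $\mathcal U$.*

**Proof.** Let $V$ have columns $\sqrt{a_k}\,q_k$ for $a_k>0$. The number of columns is at most $\dim\mathcal H$, so there is a polar decomposition $V=Y(V^*V)^{1/2}$ in which $Y$ has orthonormal columns $y_k\in\mathcal H$. These lie in $\mathcal U$ if $V$ is injective. Moreover $VY^*=(VV^*)^{1/2}=A^{1/2}$.

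Take $h_k=\sqrt{a_k}\,b_ky_k$ for $a_k>0$, and $h_k=0$ otherwise. By (8),
$$\sum_k\langle h_k,s_k\rangle=\operatorname{Tr}(Y^*\Delta V)=\operatorname{Tr}(\Delta A^{1/2}),\qquad\sum_k\|h_k\|^2=\operatorname{Tr}(\Delta A).$$
Substituting into (1) and using $\operatorname{Tr}\Delta=J$ proves the lemma. $\square$

When $\dim\mathcal H\ge K$ we may take all $a_k=1$, which recovers Eldar's equality $\widehat E=E_{\rm R}$.

## 4. Accuracy of the semidefinite relaxation

In Sections 4.1 and 4.2 we prove the following statement. It concerns only a frame and a positive operator.

**Proposition 1.** *Let $M\ge3$. Let the nonzero vectors $q_1,\dots,q_K$ form a normalized tight frame for a space of dimension $d\le M$, and let $\Delta$ be positive definite on this space. Define $p_k$, $w_k$ and $D$ as in Section 3.2. Then there are $\lambda>0$ and a basis $\{q_k,k\in\mathcal I\}$ such that $A=\sum_{k\in\mathcal I}q_kq_k^*$ satisfies*
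$$\operatorname{Tr}\big(\Delta(I-\lambda A^{1/2})^2\big)\le c_MD.$$

Put $r=K-d$. If $r=0$, then the frame is an orthonormal basis, and we keep all of it with $\lambda=1$. We therefore assume that $r\ge1$. Then $D>0$, and by homogeneity in $\Delta$ we may assume that
$$D=1.$$
We continue to write $J=\operatorname{Tr}\Delta$, so that (7) holds.

### 4.1. Choosing the vectors to discard

Let $Q$ have columns $q_k$, and define the $K\times K$ matrices
$$\Gamma=I-Q^*Q,\qquad X=Q^*\Delta Q.$$
The matrix $\Gamma$ is an orthogonal projection of rank $r$ with diagonal entries $1-p_k$. The matrix $X$ is PSD with diagonal entries $p_kw_k$.

Suppose that we discard a set $O$ of $r$ indices, and let $Q_O$ consist of the discarded columns. The remaining vectors have frame operator $A=I-Q_OQ_O^*$, while $\Gamma_O=I-Q_O^*Q_O$. So they form a basis exactly when $\det\Gamma_O>0$, and in that case $A^{-1}=I+Q_O\Gamma_O^{-1}Q_O^*$. Hence
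$$\operatorname{Tr}\big(\Delta(I-A)\big)=\sum_{k\in O}p_kw_k,\qquad\operatorname{Tr}\big(\Delta(A^{-1}-I)\big)=\operatorname{Tr}(X_O\Gamma_O^{-1}). \tag{10}$$

We will choose $O$ at random so that both quantities in (10) are small on average. Define
$$\gamma=\begin{cases}0,&J\le M,\\ 1/(J-1),&J>M,\end{cases}\qquad z_k=\frac{1+\gamma}{w_k}-\gamma,\qquad m=(1+\gamma)M-\gamma J. \tag{11}$$
Since $w_k\le J$, the weights $z_k$ are nonnegative. We have $m=M$ if $J\le M$, and $m=(M-1)J/(J-1)$ otherwise. In both cases
$$M-1<m\le M,\qquad J\le\frac{m}{m-M+1}. \tag{12}$$
By (7),
$$\sum_kz_kp_kw_k=(1+\gamma)d-\gamma J\le m. \tag{13}$$

**Lemma 2.** *The numbers $\det\Gamma_O\prod_{k\in O}z_k$, for $|O|=r$, are not all zero. If $O$ is drawn with probability proportional to them, then*
$$\mathbb E\operatorname{Tr}\big(\Delta(I-A)\big)\le\frac m{m+1},\qquad\mathbb E\operatorname{Tr}\big(\Delta(A^{-1}-I)\big)\le m. \tag{14}$$

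**Proof.** Let $Z=\operatorname{diag}(z_k)$ and $z^O=\prod_{k\in O}z_k$. Write $\Gamma=W^*W$, where $W$ is $r\times K$ with orthonormal rows. After multiplying $W$ on the left by a unitary matrix, we may assume that
$$B=WZW^*=\operatorname{diag}(\beta_1,\dots,\beta_r).$$
Put $\omega_i=\sum_k|W_{ik}|^2w_k$. Since $\sum_i|W_{ik}|^2=1-p_k$, these positive numbers sum to $D=1$. Convexity of $1/w$ gives
$$\beta_i=\sum_k|W_{ik}|^2z_k\ \ge\ \frac{1+\gamma-\gamma\omega_i}{\omega_i}\ \ge\ \frac1{\omega_i}\ \ge\ 1. \tag{15}$$
In particular $B$ is invertible and
$$\operatorname{Tr}B^{-1}\le1. \tag{16}$$
By the Cauchy–Binet formula, $\sum_Oz^O\det\Gamma_O=\det B>0$. This proves the first assertion.

*The first moment.* The probability that $k$ is discarded is
$$\pi_k=z_k\frac{\partial}{\partial z_k}\log\det(WZW^*)=z_k\sum_i\frac{|W_{ik}|^2}{\beta_i}\le z_k(1-p_k). \tag{17}$$
Using $z_kw_k=1+\gamma-\gamma w_k$ and (15), we get
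$$\sum_k\pi_kw_k=\sum_i\frac{1+\gamma-\gamma\omega_i}{\beta_i}\le\sum_i\omega_i=1. \tag{18}$$
The strictly concave function $y/(1+y)$ lies below its tangent at $y=m$. With $y=p/(1-p)$, this says that
$$p\le\frac1{(m+1)^2}\Big(m^2+\frac p{1-p}\Big),\qquad0\le p<1. \tag{19}$$
By (17), $\pi_k=0$ whenever $p_k=1$. For the other indices, apply (19) with $p=p_k$, multiply by $\pi_kw_k$, and sum. Then (17), (18) and (13) give
$$\sum_k\pi_kp_kw_k\le\frac{m^2\sum_k\pi_kw_k+\sum_kz_kp_kw_k}{(m+1)^2}\le\frac{m^2+m}{(m+1)^2}. \tag{20}$$
By (10), this is the first inequality in (14).

*The inverse moment.* We differentiate the identity
$$\sum_{|O|=r}z^O\det(\Gamma+tX)_O=e_r\big(Z^{1/2}\Gamma Z^{1/2}+tZ^{1/2}XZ^{1/2}\big)$$
at $t=0$. On the left we obtain $\sum_Oz^O\operatorname{Tr}(X_O\operatorname{adj}\Gamma_O)$. Every term is nonnegative, because the adjugate of a PSD matrix is PSD. Dropping the terms with singular $\Gamma_O$ leaves
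$$\det B\cdot\mathbb E\operatorname{Tr}(X_O\Gamma_O^{-1}).$$

On the right, use an orthonormal eigenbasis of $Z^{1/2}\Gamma Z^{1/2}$, whose eigenvalues are $\beta_1,\dots,\beta_r,0,\dots,0$. The derivative is a linear combination of the diagonal entries of $Z^{1/2}XZ^{1/2}$ in this basis. The coefficient of the $j$th entry is the elementary symmetric polynomial of degree $r-1$ in the eigenvalues other than the $j$th. It is therefore at most $e_{r-1}(B)=\det B\operatorname{Tr}B^{-1}$. Since the diagonal entries are nonnegative,
$$\mathbb E\operatorname{Tr}(X_O\Gamma_O^{-1})\le\operatorname{Tr}(B^{-1})\operatorname{Tr}(ZX)\le m,$$
by (16) and (13). $\square$

### 4.2. Bounding the additional error

Set
$$\sigma=\sqrt{m+1},\qquad\mu=\sigma^2-M\in(0,1],\qquad\kappa=\frac{\mu}{M(\sigma+1)},\qquad\lambda=1+\kappa,$$
and
$$\xi=\frac{\lambda\sigma(2\sigma+1)}{(\sigma+1)^2}-\lambda^2,\qquad\eta=\frac{\lambda}{\sigma(\sigma+1)^2}.$$
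Clearly $\eta>0$. Substituting the value of $\kappa$ gives
$$\xi=\frac{\lambda\sigma^2(M-\sigma-1)}{M(\sigma+1)^2}\ge0, \tag{21}$$
because $\sigma\le\sqrt{M+1}\le M-1$. This is the step that requires $M\ge3$. The inequality (21) is strict for $M\ge4$.

For $t>0$ we have the two identities
$$(1-\lambda t)^2=\kappa^2+(1-t^2)\Big(\frac{2\lambda}{1+t}-\lambda^2\Big),$$
$$\xi+\frac\eta{t^2}-\Big(\frac{2\lambda}{1+t}-\lambda^2\Big)=\eta\,\frac{(\sigma t-1)^2\big((2\sigma+1)t+1\big)}{t^2(1+t)}. \tag{22}$$
The right side of (22) is nonnegative, so
$$(1-\lambda t)^2\le\kappa^2+\xi(1-t^2)+\eta(t^{-2}-1),\qquad 0<t\le1.$$
The eigenvalues of $A^{1/2}$ lie in $(0,1]$, and $\Delta$ is positive definite. Therefore
$$\operatorname{Tr}\big(\Delta(I-\lambda A^{1/2})^2\big)\le\kappa^2J+\xi\operatorname{Tr}\big(\Delta(I-A)\big)+\eta\operatorname{Tr}\big(\Delta(A^{-1}-I)\big). \tag{23}$$

We now take expectations. By (12) we have $J\le m/\mu$. By (22) at $t=1/\sigma$,
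$$\xi+\eta\sigma^2=\frac{2\lambda\sigma}{\sigma+1}-\lambda^2=\frac{\sigma-1}{\sigma+1}-\frac{2\kappa}{\sigma+1}-\kappa^2.$$
Since $\xi,\eta\ge0$, Lemma 2 shows that the expectation of the right side of (23) is at most
$$\begin{aligned}
\frac{\kappa^2m}{\mu}+\frac m{\sigma^2}(\xi+\eta\sigma^2)
&=\frac m{\sigma^2}\Big(\frac{\sigma-1}{\sigma+1}-\frac{2\kappa}{\sigma+1}+\frac{M\kappa^2}{\mu}\Big)\\
&=\frac m{\sigma^2}\cdot\frac{\sigma^2-1-\mu/M}{(\sigma+1)^2}\\
&=\frac{M-1}{M}\cdot\frac{\sigma-1}{\sigma+1}.
\end{aligned}\tag{24}$$
The last expression increases strictly with $\sigma$, and equals $c_M$ at $\sigma=\sqrt{M+1}$. Hence (23) is at most $c_M$ for some set $O$ of positive probability. Taking $\mathcal I$ to be its complement proves Proposition 1. $\square$

Now apply Lemma 1 with $a_k=\lambda^2$ on $\mathcal I$ and $a_k=0$ elsewhere. Together with (9), this gives orthogonal vectors in $\mathcal U$ with
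$$E\le E_{\rm R}+c_MD\le C_ME_{\rm R}. \tag{25}$$

### 4.3. Extremal vector sets

Let $\dim\mathcal H=M\ge2$. Let $s_1,\dots,s_{M+1}$ be the vertices of a regular simplex centered at the origin, normalized so that $\|s_k\|=1$ and $\langle s_k,s_l\rangle=-1/M$ for $k\ne l$.

The operators $\Pi_k=\frac M{M+1}s_ks_k^*$ are feasible in (5) and have value $M$. Since $I\ge\Sigma_k$, no feasible point has a larger value. Thus $J=M$ and $E_{\rm R}=1$.

In (4) at least one index must be omitted, and by symmetry we may omit $M+1$. Let
$$G=\Big(\sum_{k\le M}s_ks_k^*\Big)^{1/2}=\Big(\frac{M+1}MI-s_{M+1}s_{M+1}^*\Big)^{1/2},\qquad\rho=\operatorname{Tr}G=\frac{(M-1)\sqrt{M+1}+1}{\sqrt M}.$$
The numbers $s_k^*G^{-1}s_k$, $k\le M$, are equal by symmetry and sum to $\rho$. Hence $s_ks_k^*\le(\rho/M)G$ for $k\le M$, and the maximum in (4) is at most $\rho^2/M$. The orthonormal vectors $y_k=G^{-1}s_k$ attain this value.

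With $\tau=\sqrt{M+1}$ we have $\rho/\sqrt M=\tau-1/(\tau+1)$. Therefore
$$\widehat E=\tau^2-\Big(\tau-\frac1{\tau+1}\Big)^2=1+\frac{\tau^2-2}{(\tau+1)^2}=C_M. \tag{26}$$

Conversely, suppose that $M\ge4$ and that some vectors with $d\le M$ satisfy $\widehat E=C_ME_{\rm R}>0$. Then $r\ge1$, and (25) forces $D=E_{\rm R}$. So $s_k=0$ for $k>K$, and $s_k$ is parallel to $u_k$ for $k\le K$. By (8), each $u_k$ is an eigenvector of $\Delta$ with eigenvalue $\|s_k\|^2$.

Normalize $D=1$. The bound (24) must equal $c_M$, so $m=M$, $\gamma=0$, and all $z_k$ are positive. Since $\xi>0$, equality must hold throughout (20). This requires $d=M$, that $\pi_k>0$ for every $k\le K$, and equality in (19) for each such $k$. Thus $p_k=M/(M+1)$ for all $k\le K$, and $K=M+1$.

The projection $\Gamma$ now has rank one and constant diagonal. After a change of signs or phases, all its entries equal $1/(M+1)$, so the $u_k$ form a regular simplex. No two of them are orthogonal, so their eigenvalues $\|s_k\|^2$ coincide. Finally $\dim\mathcal H=M$, because otherwise Lemma 1 would give $\widehat E=E_{\rm R}$.

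Collecting these results, we obtain our main theorem.

**Theorem 1.** *Let $M\ge3$, and let $s_1,\dots,s_N$ span a subspace $\mathcal U$ of dimension at most $M$ in a real or complex Hilbert space $\mathcal H$. Let $\widehat E$ be the minimal LS error, $E_{\rm R}$ the relaxed error, and $C_M$ the constant in (3). Then:*

1. *There are orthogonal vectors in $\mathcal U$ whose error is at most $C_ME_{\rm R}$. In particular,*
$$E_{\rm R}\le\widehat E\le\Big(1+\frac{M-1}{(1+\sqrt{M+1})^2}\Big)E_{\rm R}.$$
2. *The upper bound is attained when $\dim\mathcal H=M$ and the $s_k$ are the $M+1$ vertices of a regular simplex centered at the origin.*
3. *If $M\ge4$ and $E_{\rm R}>0$, then this is the only case of equality in the upper bound, up to adjoining zero vectors and multiplying the vectors by scalars of modulus one.*

In dimension one the relaxation is exact. In dimension two, (26) and the case $M=3$ of the theorem place the best constant between $2-\sqrt3/2$ and $11/9$. We do not determine it.

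## 5. Computational aspects

### 5.1. Computing the vectors

Suppose that an optimal pair satisfying (6) is given. We show that, in exact arithmetic, vectors satisfying (25) can be found deterministically with polynomially many arithmetic operations, comparisons and square roots, and one singular value decomposition. We use conditional expectations, as in earlier derandomizations of volume sampling [4,12].

Normalize $D=1$, and regard the $z_k$ temporarily as variables. Consider the polynomials
$$P(z)=\sum_{|O|=r}z^O\det\Gamma_O=e_r(Z\Gamma)$$
and
$$\begin{aligned}F(z)&=\sum_{|O|=r}z^O\big(\xi\det\Gamma_O\operatorname{Tr}X_O+\eta\operatorname{Tr}(X_O\operatorname{adj}\Gamma_O)\big)\\&=\frac{\partial}{\partial t}\Big|_{t=0}e_r\big(Z(I+t\xi\operatorname{diag}X)(\Gamma+t\eta X)\big),\end{aligned}$$
where $\operatorname{diag}X$ is the diagonal part of $X$. Both have nonnegative coefficients. The proof of Lemma 2 shows that, at the weights (11),
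$$\frac FP\le\frac{\xi m}{m+1}+\eta m.$$

For $k=1,\dots,K$ in turn, split the current two sums according to whether $k\in O$. At least one of the two parts has a positive denominator and a ratio no larger than before. Keep that part. At the end a single set $O$ remains, for which the right side of (23) is at most $c_M$.

The restricted sums are easy to evaluate. Set $z_k=0$ for the indices excluded from $O$. Multiply $z_k$ by a new variable $v$ for each of the $j$ indices required to lie in $O$, and extract the coefficient of $v^j$. Since $e_r$ is, up to sign, a coefficient of the characteristic polynomial, interpolation in $v$ and $t$ takes polynomially many operations. One singular value decomposition then gives the polar factor in Lemma 1.

If the factor 2 suffices, one can simply discard the $r$ indices with the smallest $b_k$ and take $\lambda=1$. Indeed, the numbers $1-p_k$ lie in $[0,1]$ and sum to $r$, so that
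$$\operatorname{Tr}\big(\Delta(I-A^{1/2})^2\big)\le\operatorname{Tr}\big(\Delta(I-A)\big)=\sum_{k\in O}b_k^2\le\sum_k(1-p_k)b_k^2\le D.$$

### 5.2. Hardness of exact minimization

Without the assumption $\dim\mathcal H\ge N$, exact minimization is NP-hard. We use Holyer's theorem [10] that deciding whether the edges of a graph can be partitioned into triangles is NP-complete.

Given a graph with $M$ edges, index the coordinates of $\mathcal H=\mathbb R^M$ by the edges. For each triangle, take the three columns of the rational orthogonal matrix $I-\frac23\mathbf 1\mathbf 1^*$, placed on the coordinates of its edges. Here $\mathbf 1=(1,1,1)^*$. Let $N$ be the total number of vectors.

Distinct triangles share at most one edge, and the matrix has no zero entry. So vectors from distinct triangles are orthogonal exactly when the triangles are edge-disjoint. It follows that $M$ of the vectors are pairwise orthogonal if and only if the partition exists.

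At least $N-M$ of the $h_k$ vanish, and each of these contributes 1 to the error. Hence $\widehat E\le N-M$ if and only if the partition exists.

## 6. Example of an extremal vector set

In $\mathbb R^3$, let
$$s_1=(1,-1,-1),\quad s_2=(-1,1,-1),\quad s_3=(-1,-1,1),\quad s_4=(1,1,1).$$
The solution of (6) is $q_k=s_k/2$ and $\Delta=3I$, so that $E_{\rm R}=12-9=3$. If a fourth coordinate is available, the orthogonal vectors $\frac34(s_k,1)$ attain this error.

Inside $\mathbb R^3$, the distribution of Lemma 2 discards one vector uniformly at random. We have $m=3$, $\sigma=2$ and $\lambda=10/9$. Discarding $s_4$ leads to
$$h_1=\tfrac59(1,-2,-2),\quad h_2=\tfrac59(-2,1,-2),\quad h_3=\tfrac59(-2,-2,1),\quad h_4=0.$$
The first three vectors contribute $2/9$ each to the error, and the last contributes 3. The total is $11/3=\frac{11}9E_{\rm R}$, which is optimal by (26).

## 7. Additional dimensions and quantum detection

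### 7.1. Spaces larger than the span

Let $n=\dim\mathcal H$ be finite with $n>M$. We now estimate how quickly the relaxation improves as $n/M$ grows, uniformly in $N$.

*Upper bound.* Let $L=\{k\le K:p_k<M/n\}$ and $\ell=\sum_{k\in L}p_k$. At most $n(M-\ell)/M$ frame indices lie outside $L$, and we give each of them weight $a_k=1$. The number $j$ of dimensions left over satisfies $j\ge n\ell/M$. If $L$ is empty, then $\widehat E=E_{\rm R}$ by Lemma 1.

Otherwise, draw $k_1,\dots,k_j$ independently from $L$ with probabilities $p_k/\ell$, and put
$$A=\sum_{k\notin L}q_kq_k^*+\frac\ell j\sum_{i=1}^ju_{k_i}u_{k_i}^*.$$
This operator has the form required in Lemma 1. Its mean is $I$, and independence gives
$$\mathbb E(A-I)^2\le\frac\ell j\sum_{k\in L}p_ku_ku_k^*.$$
We have $(1-\sqrt x)^2\le(1-x)^2$ for $x\ge0$, and $p_k\le(1-p_k)M/(n-M)$ for $k\in L$. Hence
$$\widehat E-E_{\rm R}\le\frac Mn\sum_{k\in L}p_kw_k\le\frac{M^2}{n(n-M)}E_{\rm R}. \tag{27}$$

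*Lower bound.* Fix an integer $\alpha\ge2$, and let $n=\alpha M$ and $N=2n$. Take the $s_k$ to be the columns of an $M\times N$ matrix $S$ with independent real Gaussian entries of mean zero and variance $1/M$, embedded in $\mathcal H$. For $b\in\mathbb R^N$ let
$$\phi(b)=\|S\operatorname{diag}(b)\|_1,$$
where $\|\cdot\|_1$ is the sum of the singular values.

Suppose that $\|b\|=1$. The columns of the polar factor of $S\operatorname{diag}(b)$ form a normalized tight frame, so the Cauchy–Schwarz inequality gives $J\ge\phi(b)^2$. On the other hand, given orthonormal vectors in (4), choose their phases so that $\langle y_k,s_k\rangle\ge0$, and take $b_k$ proportional to these numbers. This shows that the maximum in (4) is at most the largest value of $\phi(b)^2$ over unit vectors $b$ with at most $n$ nonzero entries.

The Marchenko–Pastur theorem [14] states that, for an $M\times\alpha M$ Gaussian matrix $T$ with the above normalization, the spectral distribution of $TT^*$ converges to the density
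$$\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\quad\text{on }[x_-,x_+],\qquad x_\pm=(\sqrt\alpha\pm1)^2.$$
The expected first moment is always $\alpha$, so the expected integral of $\sqrt x$ converges as well. Substitute $x=|\sqrt\alpha+e^{i\theta}|^2$. For a unit vector $b$ with $\alpha M$ equal nonzero entries we obtain $\mathbb E\phi(b)=(g(\alpha)+o(1))\sqrt M$, where
$$g(\alpha)=\frac2\pi\int_0^\pi\frac{\sin^2\theta\,d\theta}{|1+\alpha^{-1/2}e^{i\theta}|}=1-\sum_{j\ge1}\binom{-1/2}{j}^2\frac{\alpha^{-j}}{(j+1)(2j-1)}.$$
The series follows from the binomial expansion and Parseval's identity. It shows that $g(\alpha)\ge g(1)=8/(3\pi)$ and that $g(2\alpha)-g(\alpha)\ge1/(16\alpha)$. Therefore
$$g(2\alpha)^2-g(\alpha)^2\ge\frac1{3\pi\alpha}. \tag{28}$$

The function $\mathbb E\phi(b)=\mathbb E\operatorname{Tr}(\sum_kb_k^2s_ks_k^*)^{1/2}$ is symmetric and concave in the numbers $b_k^2$. So it is at most $(g(\alpha)+o(1))\sqrt M$ for all unit vectors with at most $n$ nonzero entries.

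For a fixed unit vector $b$, the function $\phi(b)$ is 1-Lipschitz in $S$ with respect to the Frobenius norm. Gaussian concentration [13] gives
$$\Pr\big(|\phi(b)-\mathbb E\phi(b)|>\delta\sqrt M\big)\le2e^{-\delta^2M^2/2}.$$
Fix $0<\delta<1$, and choose a $\delta$-net of the unit sphere for each support of size $n$. These nets have at most $2^N(3/\delta)^n=e^{O(M)}$ points in total, so with probability tending to one no such deviation occurs at any of them. Since $\phi$ is a seminorm, its maximum on each sphere is at most $(1-\delta)^{-1}$ times its maximum on the net.

As $\delta$ is arbitrary, the maximum in (4) is at most $(g(\alpha)^2+o(1))M$ with probability tending to one. Concentration for the vector with $N$ equal entries likewise gives $J\ge(g(2\alpha)^2-o(1))M$. Finally, $E_{\rm R}\le\sum_k\|s_k\|^2=(2\alpha+o(1))M$. By (28), with probability tending to one,
$$\widehat E-E_{\rm R}\ge\Big(\frac1{3\pi\alpha}-o(1)\Big)M\ge\Big(\frac1{6\pi\alpha^2}-o(1)\Big)E_{\rm R}.$$
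In particular $E_{\rm R}>0$, by (27). Since $6\pi<20$, we have proved the following.

**Theorem 2.** *If the vectors span a subspace of dimension at most $M$ in a space of finite dimension $n>M$, then*
$$\widehat E\le\Big(1+\frac{M^2}{n(n-M)}\Big)E_{\rm R}.$$
*For each integer $\alpha\ge2$ and all sufficiently large $M$, there are vectors spanning an $M$-dimensional subspace of a space of dimension $\alpha M$ for which*
$$\widehat E\ge\Big(1+\frac1{20\alpha^2}\Big)E_{\rm R}>0.$$

### 7.2. Connection with quantum detection

Let $\Sigma_1,\dots,\Sigma_N$ now be PSD operators of arbitrary rank on $\mathbb C^M$, with $\sum_k\operatorname{Tr}\Sigma_k=1$. They represent quantum states multiplied by their prior probabilities. A measurement is a family of PSD operators $\Pi_k$ summing to the identity, and its error probability is $1-\sum_k\operatorname{Tr}(\Sigma_k\Pi_k)$.

Let $P_{\rm e}$ be the minimal error probability. Let $P_{\rm e}^{\rm proj}$ be the minimum over projective measurements, in which every $\Pi_k$ is an orthogonal projection on $\mathbb C^M$, possibly zero.

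Restrict to the span of the ranges of the $\Sigma_k$, which does not change $P_{\rm e}$, and choose $\Pi_k$ and $\Delta$ as in (6). Write $\Pi_k=\sum_ip_{ki}u_{ki}u_{ki}^*$ with $p_{ki}>0$, where the $u_{ki}$ are orthonormal for each fixed $k$. The vectors $q_{ki}=\sqrt{p_{ki}}\,u_{ki}$ form a normalized tight frame, and $\Delta q_{ki}=\Sigma_kq_{ki}$. For this frame,
$$D=\sum_{k,i}u_{ki}^*\Sigma_ku_{ki}-\operatorname{Tr}\Delta\le1-\operatorname{Tr}\Delta=P_{\rm e}.$$

Take $\mathcal I$, $A$ and $\lambda$ from Proposition 1. The vectors $y_{ki}=A^{-1/2}q_{ki}$, $(k,i)\in\mathcal I$, form an orthonormal basis of the span. Expanding $(y_{ki}-\lambda q_{ki})^*\Sigma_k(y_{ki}-\lambda q_{ki})\ge0$ and summing, we find
$$\sum_{(k,i)\in\mathcal I}y_{ki}^*\Sigma_ky_{ki}\ge2\lambda\operatorname{Tr}(\Delta A^{1/2})-\lambda^2\operatorname{Tr}(\Delta A)\ge\operatorname{Tr}\Delta-c_MP_{\rm e}.$$
Assign $y_{ki}$ to outcome $k$, and assign the orthogonal complement of the span arbitrarily. This is a projective measurement with error probability at most $C_MP_{\rm e}$.

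For the simplex states $\Sigma_k=s_ks_k^*/(M+1)$ we have $P_{\rm e}=1/(M+1)$. Any projective measurement has at least one zero operator, say $\Pi_{M+1}$. The inequalities $s_ks_k^*\le(\rho/M)G$ of Section 4.3 then give $P_{\rm e}^{\rm proj}\ge C_M/(M+1)$. We conclude as follows.

**Theorem 3.** *For every finite ensemble of pure or mixed states on $\mathbb C^M$, with $M\ge3$,*
$$P_{\rm e}\le P_{\rm e}^{\rm proj}\le\Big(1+\frac{M-1}{(1+\sqrt{M+1})^2}\Big)P_{\rm e}.$$
*The upper bound is attained by the $M+1$ equiprobable simplex states. In particular, the best factor valid in all finite dimensions is 2.*

For comparison, de la Salle [2] proves the following. If $\varphi$ is a state and a measurement satisfies $\varphi(\sum_k\Pi_k^2)>1-\varepsilon$, then some projective measurement $\{P_k\}$ satisfies $\varphi(\sum_k(\Pi_k-P_k)^2)<9\varepsilon$. Take $\varphi$ to have density $\Delta/\operatorname{Tr}\Delta$. We have $\operatorname{Tr}(\Delta\sum_k(\Pi_k-\Pi_k^2))\le D\le P_{\rm e}$. By (6), the additional error of $\{P_k\}$ is
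$$\sum_k\operatorname{Tr}\big((\Delta-\Sigma_k)(P_k-\Pi_k)^2\big)\le\sum_k\operatorname{Tr}\big(\Delta(P_k-\Pi_k)^2\big).$$
This gives the factor 10 mentioned in the introduction.
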